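# Minimax Rates of Distributed Covariance Matrix Estimation from Partially Overlapping Records

Claude

*Autonomous unpublished manuscript*

## Abstract

In feature-split covariance estimation, $K$ agents each observe $d/K$ coordinates of the same records, and a server estimates the covariance matrix from $B$ bits in total. We let each agent hold each of $m$ records independently with a known probability $q$. For centered $\sigma$–sub–Gaussian data we determine the minimax operator-norm error up to universal constants, for all $m,B,q,K$, with and without interaction.

With enough records, a small error $\varepsilon\sigma^2$ costs $\Theta\big(d(d+K\ln(e/q))/(q\varepsilon^2)\big)$ bits in one shot. With interaction it costs $\Theta\big(Kd^2/(\Gamma\varepsilon^2)\big)$ bits, where $\Gamma$ is an explicit tail functional of the $\mathrm{Bin}(K-1,q)$ law. The interactive lower bound cannot be obtained by merging the agents into two coalitions. For $q=1/K$, $d=K^4$ and sufficiently many records, every two-coalition problem costs $O(d^2/\varepsilon^2)$ bits, while the $K$ agents need $\Omega(d^{9/4}/(\varepsilon^2\ln d))$.

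## 1. Introduction

The sample covariance matrix of $m$ independent $\sigma$–sub–Gaussian vectors in $\mathbb R^d$ has operator-norm error $O(\sigma^2\sqrt{d/m})$ when $m\ge d$. Rahmani et al. (2024) asked how many bits this accuracy costs when the coordinates are divided among agents. For two agents with $d_1$ and $d_2$ coordinates, they showed that error $\varepsilon\sigma^2$ requires $\Omega(d_1d_2/\varepsilon^2)$ bits from each. Their Remark 4.3 extends the bound to $K$ agents by letting the agents collude in two groups. For equal shares, the resulting cost $d^2/\varepsilon^2$ is optimal up to logarithms (Rahmani et al., 2025).

These results assume that every agent holds every record. A hospital, however, sees only some of the patients in a region, and does not know which of them the other hospitals have seen. Bits must then be spent on finding shared records as well as on describing them. A record described by $j$ agents costs $j$ descriptions and informs $\binom j2$ blocks of the covariance matrix, so it pays to look for widely shared records. These are rare, and the search costs bits too.

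We ask how far the lower bound rises in this setting, how much of the rise interaction can undo, and whether the collusion argument detects it. We answer these questions for equal shares of coordinates and independently missing records.

**Prior works:** Hadar et al. (2019) determined the interactive cost of estimating one correlation, using the symmetric strong data processing inequality of Liu et al. (2017). Rahmani et al. (2025) proved the one-shot bound $\Omega(d\,d_k/\varepsilon^2)$ for an agent with $d_k$ coordinates, and the two-agent interactive rate $\widetilde\Theta(d_1d_2/\varepsilon^2)$. Tan & Han (2026) treated sparse cross-covariances. All of these assume complete records. Without a bit budget, the rate $\sqrt{d/(q^2m)}$ for entrywise missing data is due to Lounici (2014) and, without logarithms, Abdalla (2024).

Closest to our model is Liu (2023). For the dependence between two rare binary variables, he showed that interaction saves a logarithmic factor. Our case $K=d=2$ shows the same effect. One-shot estimation from two partly overlapping tables is studied by Pagh et al. (2014) and Santos et al. (2021). Set intersection and multiparty disjointness are studied by Brody et al. (2014), Braverman & Oshman (2015) and Dershowitz et al. (2021). To our knowledge, no minimax rate was known for covariance matrices when both records and bits are lacking.

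**Our contributions:** For $K$ agents with $d/K$ coordinates each, holding each record independently with probability $q$:

- We prove one-shot and interactive lower bounds for every number of records and every total budget, and give schemes that match them up to universal constants.
- We quantify the value of interaction when records are plentiful. For two agents and $d\ge 1/q$ it removes the entire penalty $1/q$. For $qK\ge\ln(ed/K)$ it saves only a constant factor.
- We show that, for large blocks and very many records, collusion misses the true cost by a factor polynomial in $d$.

Sections 2 and 3 give the notation and the model, and Section 4 states the results. Section 5 collects tools. Section 6 proves the lower bound and compares it with collusion. Section 7 presents the schemes, and Section 8 concludes.

## 2. Notations

We write $\|\cdot\|_{\mathsf{op}}$ and $\|\cdot\|_{\mathsf F}$ for the operator and Frobenius norms, and $x_+=\max\{x,0\}$. The symbols $\lesssim,\gtrsim,\asymp$ hide positive universal constants. Information is measured in nats, and $\mathsf{kl}(x)=D(\mathrm{Ber}(x)\|\mathrm{Ber}(q))$. Throughout,
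$$p=\frac dK,\qquad \lambda=qK,\qquad L=\ln\frac eq,\qquad \ell=\ln\big(e\min\{K,1/q\}\big).$$

## 3. Problem Formulation

Let $K\ge2$ and $p\ge1$ be integers, and let $0<q\le1$. The records $\mathbf Z^{(1)},\dots,\mathbf Z^{(m)}\in\mathbb R^d$ are i.i.d. from a centered $\sigma$–sub–Gaussian law $P$, meaning that $\mathbb Ee^{\langle\mathbf u,\mathbf Z\rangle}\le e^{\sigma^2\|\mathbf u\|^2/2}$ for all $\mathbf u$. Each record consists of blocks $\mathbf Z_1,\dots,\mathbf Z_K\in\mathbb R^p$. The target is $\mathbf C=\mathbb E\mathbf Z\mathbf Z^\top$.

Let $\xi_{ki}$ be i.i.d. $\mathrm{Ber}(q)$ variables, independent of the records. Agent $k$ *holds* record $i$ if $\xi_{ki}=1$, and observes
$$O_{ki}=\big(\xi_{ki},\ \xi_{ki}\mathbf Z^{(i)}_k\big),\qquad i\in[m].$$
The identifiers $i$ and the parameters $q,\sigma$ are common knowledge.

- In an **interactive** protocol, agents write bits on a public board. The board and a public random seed $R$ determine who writes next, or whether to stop. Each bit may also depend on the writer's observations and private randomness. The server computes $\widehat{\mathbf C}$ from $R$ and the final board $\Pi$.
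- In a **one-shot** protocol, each agent writes one prefix-free message that does not depend on the other messages.

For $\star\in\{\mathsf{one},\mathsf{int}\}$, define
$$\mathcal M_\star(m,B)=\inf\ \sup_P\ \mathbb E\|\widehat{\mathbf C}-\mathbf C\|_{\mathsf{op}},$$
where the infimum is over protocols of type $\star$ that write at most $B\ge1$ bits. Requiring $\widehat{\mathbf C}\succeq0$ changes the error by at most a factor of two. Local computation is unrestricted.

## 4. Main Results

Given that one agent holds a record, the number of other holders is $T\sim\mathrm{Bin}(K-1,q)$. Put
$$\psi(t)=\mathbb E(T-t)_+,\qquad \Gamma(r)=\min_{t\ge0}\{t+r\psi(t)\}.$$
For $r\ge1$, $\Gamma(r)$ is the mean of $T$ over the top $1/r$ of its distribution. For $r\le1$ it equals $r\,\mathbb ET$. The inequality $t+\psi(t)\ge\mathbb ET\ge\lambda/2$ and the choices $t=0$, $t=K$ give
$$\tfrac12\lambda\min\{1,r\}\le\Gamma(r)\le\min\{r\lambda,K\}.\tag{1}$$
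The two rates are
$$\varepsilon_{\mathsf{one}}^2=\frac d{q^2m}+\frac{d(d+KL)}{qB},\qquad
\varepsilon_{\mathsf{int}}^2=\frac{Kd^2}{B\,\Gamma(r)},\quad\text{where } r=\min\Big\{\frac p\ell,\ \frac{mqd}B\Big\}.\tag{2}$$
Here $r$ measures how selective the agents can be. Screening a held record costs about $\ell$ bits, and describing it costs about $p$ bits. Describing everything held would cost about $mqd$ bits.

### 4.1. The Lower Bound

**Theorem 4.1.** *In the model of Section 3, for $\star\in\{\mathsf{one},\mathsf{int}\}$ and all parameter values,*
$$\mathcal M_\star(m,B)\gtrsim\sigma^2\min\{1,\varepsilon_\star\}.$$
*This remains true if $B$ bounds only the expected number of bits under each $P$.*

The proof bounds the trace of the Fisher information of the board. We first split the trace into a sum over records. In this sum, what an agent reveals about a record is weighted by the posterior number of other holders. A stopping argument then bounds the cost of making that number large.

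The stopping argument uses the separation of all $K$ agents. The next result shows that two coalitions can avoid the cost altogether. Write $d_{\mathcal S}=p|\mathcal S|$.

**Proposition 4.2 (Collusion hides the missing records).** *Let $0<\varepsilon\le1$, $p\ge KL/q$, and $m\ge c\,d\,q^{-K}\varepsilon^{-2}$ for a sufficiently large universal $c$. Let $\emptyset\ne\mathcal S\subsetneq[K]$, and let $\mathcal S$ and $\mathcal S^c$ each pool their observations. Then the two coalitions can attain expected error at most $\varepsilon\sigma^2$. They exchange $O(d_{\mathcal S}d_{\mathcal S^c}/\varepsilon^2)$ bits in expectation, and report the result with $O(d^2\ln(2/\varepsilon))$ bits.*

### 4.2. The Achievable Schemes

**Theorem 4.3.** *In the model of Section 3, for $\star\in\{\mathsf{one},\mathsf{int}\}$ and all parameter values,*
$$\mathcal M_\star(m,B)\lesssim\sigma^2\min\{1,\varepsilon_\star\}.$$
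*The schemes use only private randomness.*

Let $B_\star(\varepsilon)$ be the least budget for which $\mathcal M_\star(m,B)\le\varepsilon\sigma^2$ for some $m$.

**Corollary 4.4.** *For $\varepsilon$ below a universal constant,*
$$B_{\mathsf{one}}(\varepsilon)\asymp\frac{d(d+KL)}{q\varepsilon^2},\qquad B_{\mathsf{int}}(\varepsilon)\asymp\frac{Kd^2}{\varepsilon^2\,\Gamma(p/\ell)}.$$
*In particular:*

1. *If $K=2$, then $B_{\mathsf{int}}\asymp d(d+1/q)/\varepsilon^2$.*
2. *If $qK\ge\ln(ep)$, then $B_{\mathsf{int}}\asymp B_{\mathsf{one}}$.*
3. *If $q=1/K$ and $16\le p/\ell\le K^K$, then $B_{\mathsf{one}}/B_{\mathsf{int}}\asymp\ln(p/\ell)/\ln\ln(p/\ell)$.*
4. *If $q=1/K$ and $d=K^4$, then $B_{\mathsf{int}}\gtrsim d^{9/4}/(\varepsilon^2\ln d)$. For large $m$, every pair of complementary coalitions needs only $O(d^2/\varepsilon^2)$ bits in expectation.*

The calculations are in Appendix B.

*Remark 4.5.* With complete records, the rate is the larger of a sample term and a communication term. This fails for $\varepsilon_{\mathsf{int}}$. At $q=1/K$, the limits $B\to\infty$ and $m\to\infty$ replace $\Gamma(r)$ in (2) by order $mqd/B$ and by $\Gamma(p/\ell)$, respectively. Both can exceed $\Gamma(r)$ by an unbounded factor at the same time. Extra records can therefore substitute for bits.

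## 5. Preliminaries

### 5.1. Three Known Facts

**Van Trees inequality** (Gill & Levit, 1995). Let $\boldsymbol\Theta\in\mathbb R^N$ have density $\varphi^2$, with $\varphi$ Lipschitz and compactly supported. Let the observation come from a smooth model with bounded scores, whose Fisher information matrix has trace $J(\boldsymbol\Theta)$. Every estimator satisfies
$$\mathbb E\|\widehat{\boldsymbol\Theta}-\boldsymbol\Theta\|^2\ge\frac{N^2}{\mathbb EJ(\boldsymbol\Theta)+4\int\|\nabla\varphi\|^2}.\tag{3}$$

**Gaussian differentiation** (Plackett, 1954). Let $\mathbf g\sim\mathcal N(\mathbf 0,\boldsymbol\Sigma)$ with $\boldsymbol\Sigma\succ0$, and let $f$ be smooth with bounded derivatives. For $a\ne b$, the derivative of $\mathbb Ef(\mathbf g)$ in the parameter $\Sigma_{ab}=\Sigma_{ba}$ is $\mathbb E\,\partial_a\partial_bf(\mathbf g)$.

**Binomial comparison** (Hoeffding, 1956). Let $\eta_1,\dots,\eta_n$ be independent Bernoulli variables whose means average to $\bar y$. For convex $f$, we have $\mathbb Ef(\sum_j\eta_j)\le\mathbb Ef(\mathrm{Bin}(n,\bar y))$.

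### 5.2. Two Codes

**Lists.** Suppose each element of $[n]$ belongs to a random set with probability at most $\theta\le1$. Cut $[n]$ into chunks of length $\lceil1/\theta\rceil$. For each member of a chunk, write a flag bit and its position in the chunk. End each chunk with a stop bit. The expected length is $O(n\theta\ln(e/\theta)+1)$.

**Rounding.** Let $\sigma=1$. Round each coordinate of $\mathbf Z$ to a neighboring integer, independently and without bias, and call the result $\widetilde{\mathbf Z}$. A sign bit and a unary code cost $|\widetilde Z_a|+2$ bits per coordinate. This has mean at most $3$ and bounded second moment.

By Hoeffding's lemma, $\widetilde{\mathbf Z}$ is $\sqrt{5/4}$–sub–Gaussian. For a unit vector $\mathbf u=(\mathbf u_1,\dots,\mathbf u_K)$, set $a_k=\langle\mathbf u_k,\widetilde{\mathbf Z}_k\rangle$. Since $\|a_k^2\|_{L^2}\lesssim\|\mathbf u_k\|^2$, Minkowski's inequality gives
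$$\mathbb E\Big(\sum_ka_k\Big)^4+\mathbb E\Big(\sum_ka_k^2\Big)^2\lesssim1.\tag{4}$$

### 5.3. Median of Means

The following standard device (cf. Lugosi & Mendelson, 2019) is proved in Appendix A.

**Lemma 5.1.** *Let $\mathbf H$ be a random matrix with at most $d$ rows and at most $d$ columns. Suppose $\mathbb E(\mathbf u^\top\mathbf H\mathbf v)^2\le V$ for all unit $\mathbf u,\mathbf v$. From $n$ independent copies, $\mathbb E\mathbf H$ can be estimated with expected operator-norm error $O(\sqrt{Vd/n})$. For symmetric $\mathbf H$, it suffices to check $\mathbf u=\mathbf v$.*

## 6. Proof of the Lower Bound

### 6.1. Proof of Theorem 4.1

By scaling, take $\sigma=\sqrt2$. Let $\mathcal A$ be the first $\lfloor K/2\rfloor$ agents and $\mathcal B$ the rest. This split only locates the unknown parameter. No observations are pooled.

**The hard family.** For $\boldsymbol\Theta\in\mathbb R^{d_{\mathcal A}\times d_{\mathcal B}}$ with $\|\boldsymbol\Theta\|_{\mathsf{op}}\le1/2$, draw
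$$\mathbf g\sim\mathcal N\left(\mathbf 0,\begin{bmatrix}\mathbf I&\boldsymbol\Theta\\ \boldsymbol\Theta^\top&\mathbf I\end{bmatrix}\right).$$
Given $\mathbf g$, let the $Z_a\in\{\pm1\}$ be independent with means $\frac12\sin g_a$. Call the law of $\mathbf Z$ $P_{\boldsymbol\Theta}$.

For unit $\mathbf u$, the variable $\langle\mathbf u,\mathbf Z-\frac12\sin\mathbf g\rangle$ is $1$–sub–Gaussian given $\mathbf g$. The variable $\frac12\langle\mathbf u,\sin\mathbf g\rangle$ is a centered $1$-Lipschitz function of a standard Gaussian vector, so it is also $1$–sub–Gaussian. Hence $P_{\boldsymbol\Theta}$ is admissible. For a coordinate $a$ of $\mathcal A$ and a coordinate $b$ of $\mathcal B$,
$$C_{ab}=\tfrac14\mathbb E[\sin g_a\sin g_b]=\frac{\sinh\Theta_{ab}}{4e}.\tag{5}$$
Fix a protocol of expected length at most $B$. Let $J(\boldsymbol\Theta)$ be the trace of the Fisher information of $(\Pi,R)$.

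**Lemma 6.1.** *If $J(\boldsymbol\Theta)\le\bar J$ on the whole family, the worst-case expected error is $\gtrsim\min\{1,\sqrt{d^3/\bar J}\}$.*

*Proof.* Let $N=d_{\mathcal A}d_{\mathcal B}\asymp d^2$. Let $\gamma$ be the density of a matrix with i.i.d. $\mathcal N(0,1/(36d))$ entries. Its expected operator norm is at most $\sqrt{2d}/(6\sqrt d)<1/4$ (Vershynin, 2018, Theorem 7.3.1).

The cutoff $\chi(\boldsymbol\Theta)=\min\{1,(2-2\|\boldsymbol\Theta\|_{\mathsf{op}})_+\}$ is $2$-Lipschitz in the Frobenius norm, and $\int\chi^2\gamma\ge1/2$ by Markov's inequality. So the normalized function $\varphi\propto\chi\sqrt\gamma$ is supported on the unit operator-norm ball and has $\int\|\nabla\varphi\|^2\lesssim1+Nd\lesssim d^3$. Rescale this prior to the ball of radius $\delta=\min\{1/2,\sqrt{d^3/\bar J}\}$. Then (3) gives
$$\mathbb E\|\widehat{\boldsymbol\Theta}-\boldsymbol\Theta\|_{\mathsf F}^2\gtrsim\frac{d^4}{d^3/\delta^2}=d\delta^2.$$

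Take $\widehat{\boldsymbol\Theta}$ to be the Frobenius projection of $(\operatorname{arsinh}(4e\widehat C_{ab}))_{a,b}$ onto that ball. Then $\|\widehat{\boldsymbol\Theta}-\boldsymbol\Theta\|_{\mathsf F}\le2\delta\sqrt d$. By (5), the same quantity is at most $4e\sqrt d\,\|\widehat{\mathbf C}-\mathbf C\|_{\mathsf{op}}$. Multiplying the two bounds and taking expectations gives $\mathbb E\|\widehat{\mathbf C}-\mathbf C\|_{\mathsf{op}}\gtrsim\delta$. ∎

**Posterior quantities.** Let $\mathbf G=(g_{ai})$ collect the latent vectors of all records. For a coordinate $a$ of agent $k$, define
$$W_{ai}=\xi_{ki}\,\frac{Z_a^{(i)}\cos g_{ai}}{2+Z_a^{(i)}\sin g_{ai}}.$$
This is the derivative in $g_{ai}$ of the log-likelihood of the observations given $\mathbf G$. It satisfies $|W_{ai}|\le\xi_{ki}$. Given $\mathbf G$ and all the $\xi_{ki}$, the $W_{ai}$ are independent and centered. Let $\mathbf W_{ki}\in\mathbb R^p$ be the block of agent $k$.

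Given $(\mathbf G,R)$, all the $O_{ki}$ are independent. The probability of any board prefix, given the observations and $R$, is a product of one factor per agent. Therefore different agents' observations remain independent given $(\mathbf G,R)$ and any prefix. We call this the *product property*.

Let $\mathcal H_i$ consist of $\mathbf G$, $R$, $\Pi$, the observations of $\mathcal A$ on records before $i$, and the observations of $\mathcal B$ on records after $i$. Define
$$x_{ki}=\mathbb P[\xi_{ki}=1\mid\mathcal H_i],\qquad s_{ki}=\sum_{j\ne k}x_{ji},$$
$$v_{ki}=\big\|\mathbb E[\mathbf W_{ki}\mid\mathcal H_i]\big\|^2,\qquad \iota_{ki}=D\big(P_{O_{ki}|\mathcal H_i}\,\big\|\,P_{O_{ki}|\mathbf G}\big).$$
By the product property, other agents' observations can be dropped from the conditioning in $\iota_{ki}$. Apply the chain rule forward for $k\in\mathcal A$ and backward for $k\in\mathcal B$. Writing $O_k=(O_{ki})_i$, we obtain
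$$\sum_{k,i}\mathbb E\iota_{ki}=\sum_kI(O_k;\Pi\mid\mathbf G,R)\le H(\Pi\mid\mathbf G,R)\le B.\tag{6}$$

Conditioning in opposite orders, and treating the correlated part of the data as public randomness, are ideas from Liu et al. (2017) and Hadar et al. (2019). The next lemma gives them a second-moment form.

**Lemma 6.2.** $\displaystyle J(\boldsymbol\Theta)\le p\sum_{k,i}\mathbb E[v_{ki}s_{ki}]$.

*Proof.* Fix a coordinate $a$ of agent $j\in\mathcal A$ and a coordinate $b$ of agent $k\in\mathcal B$. Put $\mathbf X=(W_{ai})_{i\le m}$ and $\mathbf Y=(W_{bi})_{i\le m}$. The observations take finitely many values. Applying Gaussian differentiation to each record shows that the score of $(\Pi,R)$ in $\Theta_{ab}$ is $\mathbb E[\langle\mathbf X,\mathbf Y\rangle\mid\Pi,R]$. By Jensen's inequality, its second moment satisfies
$$J_{ab}\le\mathbb E\big(\mathbb E[\langle\mathbf X,\mathbf Y\rangle\mid\mathcal F]\big)^2,\qquad\mathcal F=(\Pi,\mathbf G,R).$$

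Given $\mathcal F$, the vectors $\mathbf X,\mathbf Y$ are independent. Let $\boldsymbol\mu,\boldsymbol\nu$ be their conditional means and $\mathbf S_X,\mathbf S_Y$ their conditional covariance matrices. Then
$$\mathbb E[\langle\mathbf X,\mathbf Y\rangle^2\mid\mathcal F]=\operatorname{tr}\big[(\mathbf S_X+\boldsymbol\mu\boldsymbol\mu^\top)(\mathbf S_Y+\boldsymbol\nu\boldsymbol\nu^\top)\big]\ge\operatorname{tr}(\mathbf S_X\mathbf S_Y)+\langle\boldsymbol\mu,\boldsymbol\nu\rangle^2.$$
Given $\mathbf G$ alone, the products $X_iY_i$ are independent and centered. Hence
$$J_{ab}\le\sum_i\mathbb E[X_i^2Y_i^2]-\mathbb E\operatorname{tr}(\mathbf S_X\mathbf S_Y).\tag{7}$$

Gram–Schmidt in increasing order gives $\mathbf S_X=\mathbf U^\top\mathbf U$ with $\mathbf U$ upper triangular. Here $U_{ii}^2$ is the residual variance, given $\mathcal F$, of the best affine prediction of $X_i$ from $X_{<i}$. A conditional expectation predicts at least as well, so
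$$U_{ii}^2\ge\mathbb E[\operatorname{Var}(X_i\mid\mathcal H_i)\mid\mathcal F].$$
Gram–Schmidt in decreasing order gives $\mathbf S_Y=\mathbf V\mathbf V^\top$ with $\mathbf V$ upper triangular and $V_{ii}^2\ge\mathbb E[\operatorname{Var}(Y_i\mid\mathcal H_i)\mid\mathcal F]$. Since both factors are upper triangular,
$$\operatorname{tr}(\mathbf S_X\mathbf S_Y)=\|\mathbf U\mathbf V\|_{\mathsf F}^2\ge\sum_iU_{ii}^2V_{ii}^2.$$

By the product property, $\operatorname{Var}(X_i\mid\mathcal H_i)$ and $\operatorname{Var}(Y_i\mid\mathcal H_i)$ are independent given $\mathcal F$. Also, $X_i$ and $Y_i$ are independent given $\mathcal H_i$. Write $\bar X_i,\bar Y_i$ for their means and $\alpha_i,\beta_i$ for their second moments given $\mathcal H_i$. Then (7) yields
$$J_{ab}\le\sum_i\mathbb E\big[\alpha_i\beta_i-(\alpha_i-\bar X_i^2)(\beta_i-\bar Y_i^2)\big]\le\sum_i\mathbb E\big[x_{ji}\bar Y_i^2+x_{ki}\bar X_i^2\big],$$
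because $\alpha_i\le x_{ji}$ and $\beta_i\le x_{ki}$. Summing over $a$ and $b$ proves the lemma. ∎

**Lemma 6.3.** *We have $v_{ki}\le p\,x_{ki}$ and $v_{ki}\le18\min\{1,p/L\}\,\iota_{ki}$. Consequently,*
$$\sum_{k,i}\mathbb Ev_{ki}\le18\min\{B,\ pB/L,\ mqd\}.\tag{8}$$

*Proof.* Drop the indices. Condition further on $\xi=1$. Let $\mathbf w$ be the resulting posterior mean of $\mathbf W$, and let $D$ be the divergence of the posterior law of the block from its prior given $\mathbf G$. Then $v=x^2\|\mathbf w\|^2\le px$ and $\iota=\mathsf{kl}(x)+xD$.

Under the prior, $\mathbf W$ is centered and $1$–sub–Gaussian. The Donsker–Varadhan inequality, applied to $\langle\mathbf w,\mathbf W\rangle$, gives $\|\mathbf w\|^2\le2D$. So $v\le2x\iota$.

This proves the second claim if $L<9$ or $x\le1/L$. Otherwise
$$\mathsf{kl}(x)\ge x\ln(x/q)-x\ge x(L-2-\ln L)\ge xL/2,$$
so $v\le px\le2p\iota/L$, while still $v\le2\iota$. Finally, (8) follows from (6) and $\mathbb Ex_{ki}=q$. ∎

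It remains to limit the weights $s_{ki}$. Call a martingale in $[0,1]^K$ *axial* if it has three properties:

- It starts at $(q,\dots,q)$.
- Given the past, each step moves one predetermined coordinate to one of at most two values.
- It stops after finitely many steps almost surely.

Viewing protocols through such posterior walks is standard in information complexity (Braverman et al., 2013). A function that is affine in each coordinate separately maps an axial martingale to a bounded martingale.

**Lemma 6.4 (Cost of finding shared records).** *Let $\mathbf x$ be the final value of an axial martingale, and let $s_k=\sum_{j\ne k}x_j$. For every $t\ge0$,*
$$\mathbb E\sum_kx_k(s_k-2\lambda-4t)_+\lesssim\psi(t)\min\Big\{\lambda,\ \frac1\ell\,\mathbb E\sum_k\mathsf{kl}(x_k)\Big\}.\tag{9}$$

*Proof.* The sum of the coordinates starts at $\lambda$. We may assume that it hits $2\lambda$ exactly before it first exceeds that level. Indeed, suppose a step moves a coordinate to $z^-$ or $z^+$, and the level is reached at $z^*\in(z^-,z^+)$. Replace it by a martingale step to $\{z^-,z^*\}$, followed from $z^*$ by a martingale step to $\{z^-,z^+\}$. A two-point law is determined by its mean, so the law of $\mathbf x$ is unchanged.

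Let $E$ be the event that the sum hits $2\lambda$. Let $\mathbf y$ be the position at the first hit, with $\mathbf y=\mathbf x$ off $E$.

*The payoff after a hit.* For independent $\eta_j\sim\mathrm{Ber}(z_j)$, define
$$F(\mathbf z)=\sum_kz_k\,\mathbb E\Big(\sum_{j\ne k}\eta_j-4t\Big)_+.$$
This function is affine in each coordinate. The random sum on the left of (9) vanishes off $E$, and is at most $F(\mathbf x)$ by Jensen's inequality. By optional stopping, its expectation is at most $\mathbb E[F(\mathbf y)\mathbb 1_E]$.

On $E$, any $K-1$ coordinates of $\mathbf y$ have average $\bar y\le2qK/(K-1)\le4q$. Let $f(z)=(z-4t)_+$. For $\eta_j\sim\mathrm{Ber}(y_j)$,
$$\mathbb Ef\Big(\sum_{j\ne k}\eta_j\Big)\le\mathbb Ef\big(\mathrm{Bin}(K-1,\bar y)\big)\le\mathbb Ef\big(4\,\mathrm{Bin}(K-1,\bar y/4)\big)\le4\psi(t).$$
The first step is the binomial comparison. The second is Jensen's inequality, after multiplying each Bernoulli summand by an independent $4\,\mathrm{Ber}(1/4)$ variable. The third uses $\bar y/4\le q$. Thus the left side of (9) is at most $8\lambda\psi(t)\,\mathbb P[E]$.

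*The probability of a hit.* The function $(\sum_k(z_k-q))^2-\sum_k(z_k-q)^2$ is also affine in each coordinate, and it vanishes at the start. Hence
$$\lambda^2\,\mathbb P[E]\le\mathbb E\Big(\sum_k(y_k-q)\Big)^2=\mathbb E\sum_k(y_k-q)^2.\tag{10}$$
Every $y_k$ is at most $qw_0$, where $w_0=\min\{2K,1/q\}$. We have $\mathsf{kl}(qw)\ge q\phi(w)$ for $\phi(w)=w\ln w-w+1$. Moreover,
$$\frac{\phi(w)}{(w-1)^2}=\int_0^1\frac{1-u}{1+u(w-1)}\,du$$
decreases in $w$, and is $\asymp\ln(ew)/w$ for $w\ge1$. Therefore
$$(y_k-q)^2\lesssim\frac{qw_0}{\ln(ew_0)}\,\mathsf{kl}(y_k)\le\frac{2\lambda}\ell\,\mathsf{kl}(y_k).$$
By convexity, $\mathbb E\,\mathsf{kl}(y_k)\le\mathbb E\,\mathsf{kl}(x_k)$. So (10) gives $\lambda\,\mathbb P[E]\lesssim\ell^{-1}\mathbb E\sum_k\mathsf{kl}(x_k)$. Together with $\mathbb P[E]\le1$, this proves (9). ∎

We can now prove the theorem.

*Proof of Theorem 4.1.* **One-shot protocols.** Given $(\mathbf G,R)$, the pairs (observations, message) of different agents are independent. The variable $v_{ki}$ is a function of the $k$th pair. The variable $s_{ki}$ is a function of the others and has conditional mean $q(K-1)$. Lemma 6.2 and (8) give
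$$J\lesssim qd\min\{B,\ pB/L,\ mqd\}\asymp d^3/\varepsilon_{\mathsf{one}}^2.$$

**Interactive protocols.** Fix $i$. Condition on everything in $\mathcal H_i$ except $\Pi$, and reveal the board one bit at a time. The posterior probabilities of $\xi_{1i}=1,\dots,\xi_{Ki}=1$ start at $q$. By the product property, each bit changes only the writer's probability. They therefore form an axial martingale with final value $(x_{ki})_k$.

Since $v_{ki}\le px_{ki}$, for every $t\ge0$ we have
$$v_{ki}s_{ki}\le(2\lambda+4t)v_{ki}+p\,x_{ki}(s_{ki}-2\lambda-4t)_+.$$
Take expectations and sum over $k$ and $i$. By (8) and $L\ge\ell$, the first terms total at most $18(2\lambda+4t)B\min\{1,r\}$. By Lemma 6.4, the bound $\mathsf{kl}(x_{ki})\le\iota_{ki}$, and (6), the second terms total at most a constant times
$$p\,\psi(t)\min\{m\lambda,B/\ell\}=Br\psi(t).$$
Minimize over $t$, and use (1) to absorb $\lambda\min\{1,r\}$. Lemma 6.2 gives
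$$J\lesssim pB\,\Gamma(r)=d^3/\varepsilon_{\mathsf{int}}^2.$$
In both cases Lemma 6.1 completes the proof. ∎

### 6.2. Comparison with the Methods of Rahmani et al. (2024)

Section 6.2 of that paper finds that a Bayesian Cramér–Rao argument loses a dimension factor. The argument there bounds the largest eigenvalue of the Fisher information. Bounding the trace, as Barnes et al. (2020) do for sample-split problems, avoids the loss.

The loss in the collusion argument cannot be avoided. A coalition sees for free which records all its members hold, which is the knowledge that Lemma 6.4 charges for.

*Proof of Proposition 4.2.* Let $\sigma=1$ and assume $|\mathcal S|\ge K/2$. It suffices to attain error $O(\varepsilon)$. Put $\theta=q^{|\mathcal S|}$ and $n=\lceil d/(\theta q\varepsilon^2)\rceil\le m$.

Among the first $n$ records, $\mathcal S$ lists those held by all its members. The expected cost is $O(dKL/(q\varepsilon^2))=O(dp/\varepsilon^2)$. For each listed record, $\mathcal S^c$ writes which blocks it holds and their rounded values. The expected cost is
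$$O\big(n\theta(K+qd_{\mathcal S^c})\big)=O(d\,d_{\mathcal S^c}/\varepsilon^2).$$
Both costs are $O(d_{\mathcal S}d_{\mathcal S^c}/\varepsilon^2)$.

For each of the $n$ records, $\mathcal S$ can now form
$$\mathbf H=\frac{\mathbb 1_{\{\text{listed}\}}}{\theta q}\,\mathbf Z_{\mathcal S}\,\big(\xi_k\widetilde{\mathbf Z}_k\big)_{k\in\mathcal S^c}^\top.$$
Its mean is the cross-covariance block. Since $\mathbb E_\xi(\sum_k\xi_ka_k)^2\le q^2(\sum_ka_k)^2+q\sum_ka_k^2$, Cauchy–Schwarz and (4) show that Lemma 5.1 applies with $V\lesssim1/(\theta q)$. The error is $O(\varepsilon)$.

Each coalition estimates its diagonal block locally, from the records that it holds completely. Lemma 5.1 applies to all $m$ records with $V\lesssim q^{-K}$, again with error $O(\varepsilon)$. Finally, each of the three estimates is projected onto the unit operator-norm ball and reported as a point of an $\varepsilon$-net. Such a net has at most $(3/\varepsilon)^{d^2}$ points. ∎

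## 7. Statement of the Achievable Schemes and Proof of Theorem 4.3

Let $\sigma=1$. Both schemes use the first $n$ records and make public a set $A_i$ of holders of each record $i$. Every $k\in A_i$ then writes two independent roundings $\widetilde{\mathbf Z}_k,\widetilde{\mathbf Z}'_k$ of its block, at expected cost at most $6p$.

**Lemma 7.1.** *Suppose the $A_i$ are i.i.d., independent of the records, with a law invariant under permutations of $[K]$. Let $\rho_j=\mathbb P[\{1,\dots,j\}\subseteq A_i]$, and assume $\rho_2>0$. Then the server can attain expected error $O(\sqrt{d/(n\rho_2)})$.*

*Proof.* For one record, form the matrix with off-diagonal blocks $\mathbb 1_{\{j,k\in A\}}\widetilde{\mathbf Z}_j\widetilde{\mathbf Z}_k^\top/\rho_2$ and diagonal blocks $\mathbb 1_{\{k\in A\}}\widetilde{\mathbf Z}_k\widetilde{\mathbf Z}_k'^\top/\rho_1$. Its symmetric part $\mathbf H$ has mean $\mathbf C$. In the notation of (4),
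$$\mathbf u^\top\mathbf H\mathbf u=\frac1{\rho_2}\sum_{j\ne k\in A}a_ja_k+\frac1{\rho_1}\sum_{k\in A}a_ka_k'.$$
The second term has second moment at most $\rho_1^{-1}\mathbb E(\sum_k|a_ka_k'|)^2\lesssim1/\rho_2$.

For the first term, let $\sum^*$ range over distinct indices. Then
$$\mathbb E_A\Big(\sum_{j\ne k\in A}a_ja_k\Big)^2=2\rho_2\sum\nolimits^*a_j^2a_k^2+4\rho_3\sum\nolimits^*a_j^2a_ka_l+\rho_4\sum\nolimits^*a_ja_ka_la_{l'}.$$
By inclusion–exclusion, each starred sum is a polynomial in the power sums $\sum_ka_k^e$, $1\le e\le4$. It has degree four in $(a_k)$, and its coefficients do not depend on $K$. Since $|\sum_ka_k^e|\le(\sum_ka_k^2)^{e/2}$ for $e\ge2$, each starred sum is $O\big((\sum_ka_k)^4+(\sum_ka_k^2)^2\big)$ in absolute value. Now $\rho_4\le\rho_3\le\rho_2$ and (4) give $V\lesssim1/\rho_2$. Apply Lemma 5.1. ∎

Below, $c_1$ is a small universal constant, and $c_0$ is a smaller one chosen afterwards. If $\varepsilon_\star>c_0$, the server outputs $\mathbf 0$, with error at most $1$. So assume $\varepsilon_\star\le c_0$.

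**The one-shot scheme.** Take $n=\min\{m,\lfloor c_1B/(q(d+KL))\rfloor\}$. Then $nq\ge1$ and $d/(nq^2)\lesssim\varepsilon_{\mathsf{one}}^2$. Every agent lists and describes all the records that it holds among the first $n$. Its expected cost is $O(nq(L+p))$, which is at most $B/(4K)$ for small $c_1$. Here $\rho_2=q^2$, so Lemma 7.1 gives error $O(\varepsilon_{\mathsf{one}})$.

**The interactive scheme: finding shared records.** Let $h\ge0$ be the largest integer with $2^h\le\max\{1,1/\lambda\}$. Put $\theta=q2^h\le1$, so that $\ln(e/\theta)\le2\ell$. Let $n$ be the largest multiple of $2^h$ not exceeding $c_1Br/(qd)$. By (2), $n\le m$. By (1), $Br/(qd)\ge d/(qc_0)^2$. Hence $n\asymp Br/(qd)$ and $nq\ge1$.

Cut $[n]$ into intervals of length $2^h$. An agent is *present* in an interval if it holds a record there. An interval is *contested* if at least two agents are present. Each agent lists the intervals in which it is present, at total expected cost $O(n\lambda\ell)$.

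Contested intervals are then halved repeatedly, as in the tree algorithm of Capetanakis (1979). Each present agent writes two bits, giving its presence in the two halves. The parent of a contested interval is contested. So the board eventually shows every record with at least two holders, together with its holders.

In an interval of length $2^j$, a given agent is present along with some other agent with probability at most $(q2^j)(\lambda2^j)$. The expected cost of halving is therefore at most
$$\sum_{j=1}^h\frac n{2^j}\cdot2K\cdot(q2^j)(\lambda2^j)\le4n\lambda.$$

**The interactive scheme: selecting records.** We choose $w:\{0,\dots,K-1\}\to[0,1]$ with
$$w(0)=0,\qquad\mathbb Ew(T)\le1/r,\qquad r\,\mathbb E[Tw(T)]\ge\Gamma(r).$$
If $\mathbb P[T\ge1]\le1/r$, take $w(t)=\mathbb 1_{\{t\ge1\}}$. Otherwise choose an integer $t_0\ge1$ with $\mathbb P[T>t_0]\le1/r<\mathbb P[T\ge t_0]$. Let $w$ be $1$ above $t_0$ and $0$ below it, and set $w(t_0)$ so that $\mathbb Ew(T)=1/r$. Then $r\,\mathbb E[Tw(T)]=t_0+r\psi(t_0)\ge\Gamma(r)$.

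A record with $j\ge2$ holders is selected with probability $w(j-1)$. Its lowest-numbered holder tosses the coin and writes the outcome. Let $A_i$ be the set of holders if record $i$ is selected, and let it be empty otherwise. Then
$$\rho_1=q\,\mathbb Ew(T)\le\frac qr,\qquad\rho_2=\frac{q\,\mathbb E[Tw(T)]}{K-1}\ge\frac{q\,\Gamma(r)}{rK}.$$
The total expected cost is $O(n\lambda\ell+nd\rho_1)$. Since $r\le p/\ell$, this is $O(nqd/r)$, which is at most $B/4$ for small $c_1$. Finally, $d/(n\rho_2)\lesssim Kd^2/(B\Gamma(r))$, so Lemma 7.1 gives error $O(\varepsilon_{\mathsf{int}})$.

**Enforcing the budget.** In the one-shot scheme, an agent whose message would exceed $B/K-1$ bits sends only a failure flag. Its message length has variance $O(nq(p+L)^2)$. By Chebyshev's inequality, some agent fails with probability $O(K/(nq))=O(d/(n\rho_2))$.

The interactive scheme halts if the board is about to exceed $B$ bits. We bound the variances of its two costs.

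- The description costs are independent across records. Their sum has variance $O(np^2\,\mathbb E|A_1|^2)=O(dB)$.
- The search and selection costs are independent across the $O(nq)$ chunks of the list code. A chunk covers at most $2/q$ records. It costs $K$ stop bits and $O(L)$ bits per held block. The total variance is thus $O(nqK^2L^2)$.

Since $B\ge nqK$, $qL^2\lesssim1$ and $\rho_2\le q^2$, the overflow probability is again $O(d/(n\rho_2))$.

On failure or overflow the server outputs $\mathbf 0$. This adds $O(\varepsilon_\star^2)$ to the expected error and completes the proof of Theorem 4.3. ∎

## 8. Conclusion

For equal shares of coordinates and independently missing records, we determined the minimax error of feature-split covariance estimation up to universal constants. With plentiful records, the complete-data cost $d^2/\varepsilon^2$ rises by a factor of order $(1+L/p)/q$ in one shot, and of order $K/\Gamma(p/\ell)$ with interaction. Reductions to two coalitions can miss the second factor entirely. Unequal block sizes, agent-dependent probabilities and correlated missingness are not covered. Our decoder searches over a net, and we make no claim about its running time.

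## A. Proof of Lemma 5.1

The claim about symmetric $\mathbf H$ follows by polarization. If $n<2d+1$, output $\mathbf 0$, since $\|\mathbb E\mathbf H\|_{\mathsf{op}}\le\sqrt V$.

Otherwise form $2d+1$ groups of size $\lfloor n/(2d+1)\rfloor$. Take $1/4$-nets of the two unit spheres, with at most $9^{2d}$ pairs $(\mathbf u,\mathbf v)$ in total. For each pair, let $\mathrm{med}(\mathbf u,\mathbf v)$ be the median of the group means of $\mathbf u^\top\mathbf H\mathbf v$. Let $\Delta$ be the largest deviation of these medians from $\mathbf u^\top(\mathbb E\mathbf H)\mathbf v$.

A group mean has variance at most $\tau^2$, where $\tau^2\lesssim Vd/n$. A median deviates by more than $s\tau$ only if $d+1$ group means do. Chebyshev's inequality and a union bound give
$$\mathbb P[\Delta>s\tau]\le9^{2d}\,2^{2d+1}s^{-2d-2}\le(18/s)^{2d+2}.$$
Hence $\mathbb E\Delta\lesssim\tau$.

Choose $\widehat{\mathbf H}$ to minimize $\max|\mathbf u^\top\widehat{\mathbf H}\mathbf v-\mathrm{med}(\mathbf u,\mathbf v)|$ over the nets. The operator norm of a matrix is at most twice the maximum of its bilinear form on the nets. Therefore $\|\widehat{\mathbf H}-\mathbb E\mathbf H\|_{\mathsf{op}}\le4\Delta$. ∎

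## B. Proof of Corollary 4.4

The function $\Gamma$ is nondecreasing, and $r=p/\ell$ for large $m$. The two general formulas thus follow from Theorems 4.1 and 4.3. Since $\psi(t)\le\mathbb Ee^{T-t}\le e^{2\lambda-t}$, the choice $t=2\lambda+\ln r$ gives
$$\Gamma(r)\le2\lambda+\ln(er)\qquad(r\ge1).\tag{11}$$

1. Here $T\sim\mathrm{Ber}(q)$, so $\Gamma(r)=\min\{1,rq\}$. Also $\ell\asymp1$.

2. Here $K\ge1/q$, so $\ell=L$. By (1) and (11), $\Gamma(p/L)\asymp\lambda\min\{1,p/L\}$.

3. For $1\le j\le K-1$, we have $e^{-1}(2j)^{-j}\le\mathbb P[T\ge j]\le1/j!$. The upper bound gives $\Gamma(r)\le j+r/j!$ for every integer $j\ge1$. By definition, $\Gamma(r)\ge j$ whenever $\mathbb P[T\ge j]\ge1/r$. Taking $j$ to be suitable multiples of $\ln r/\ln\ln r$ shows that $\Gamma(r)\asymp\ln r/\ln\ln r$ for $16\le r\le K^K$. Since $p\ge L$, we also have $B_{\mathsf{one}}\asymp Kd^2/\varepsilon^2$.

4. Here $p=K^3$, so (11) gives $\Gamma(p/\ell)\lesssim\ln K$. The lower bound follows from $K=d^{1/4}$, and by Theorem 4.1 it holds for expected length as well. Since $p\ge K^2\ln(eK)=KL/q$, Proposition 4.2 applies. ∎
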